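# Fractional Recourse in Kidney Exchange Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the selection problem of Smeulders, Bartier, Crama and Spieksma, a kidney exchange program first chooses which crossmatch tests to perform, and then chooses exchanges among the transplants that pass. We ask how much is lost when the second stage is replaced by its linear relaxation. For pairwise exchanges without chains, we prove that unreliability itself makes the relaxation tight. If exchanges fail independently, and every odd cycle of the compatibility graph contains one that succeeds with probability at most $p$, then the expected maximum fractional matching is at most $1+O(\sqrt p)$ times the expected maximum matching. This holds for all graphs and all nonnegative weights, and the order $\sqrt p$ is best possible under this hypothesis. The relaxed selection problem therefore yields a $(1-O(\sqrt p))$-optimal selection for every budget. The phenomenon disappears if vertices fail instead of edges, or if longer exchanges are allowed.

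## 1 Introduction: fractional recourse

Many of the transplants planned by a kidney exchange program never take place, often because a final *crossmatch* test reveals an incompatibility. A program can protect itself by testing more transplants than it intends to perform, and by choosing its exchanges once the outcomes are known. This second decision is called *recourse*.

Smeulders et al. [2019] turned this idea into the *selection problem*: given a budget of tests, which tests maximize the expected number of transplants after optimal recourse? Their integer program contains a copy of the kidney exchange problem for each scenario of test outcomes. To apply Benders decomposition, they keep the testing decisions binary and let the recourse be fractional. In their experiments this has almost no effect on the quality of the selection.

This paper asks whether the failures themselves can be responsible for such an effect. When only pairwise exchanges are allowed, the question concerns an arbitrary graph:

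> *If the edges of a graph are unlikely to survive, must the maximum fractional matching of the surviving graph be close, in expectation, to its maximum matching?*

Without failures, the ratio of the two is $3/2$ on a triangle. Failures destroy isolated triangles, but this settles little. The graph may be very large and irregular, so that the surviving graph is still full of short odd cycles, and the weights may favor exactly those cycles. For longer exchanges, a bad instance can indeed be rebuilt from unreliable parts.

Our main result is that this cannot be done for pairwise exchanges. In detail, we obtain the following results, all for programs without chains.

- If edges fail independently and every odd cycle contains an edge with success probability at most $p$, then the ratio of the expected optima is $1+O(\sqrt p)$, for arbitrary nonnegative weights. Some dependence between failures is allowed as well. The guarantee carries over to the selection problem (Sections 3.1 and 3.2).
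- Under this hypothesis the order $\sqrt p$ is optimal, both for the value of the relaxation and for the quality of its selections. If all edges have probability exactly $p$ and unit weight, the ratio is at most $1+\sqrt{p/(1-p)}$, and its worst case is not $1+O(p)$ (Section 3.3).
- If instead vertices survive independently with probability at most $p$, the ratio for unit weights is at most $15/(12-2p^5)$, but it can stay above $1.14$ as $p\to0$ (Section 4.1).
- If exchanges of length three or more are allowed, the ratio can approach $3/2$ however unlikely each exchange is to succeed (Section 4.2).

## 2 Problem statement

Section 2.1 reviews related work. Section 2.2 recalls the matching problem and its relaxation, and Section 2.3 introduces failures and the relaxed selection problem.

### 2.1 Literature review

The linear relaxation of the matching problem has half-integral optimal solutions [Balinski, 1965], and becomes exact when the blossom inequalities are added [Edmonds, 1965]. Its integrality gap is $3/2$, and is smaller on graphs without short odd cycles. Vazirani [2022] uses this to construct approximate core allocations in matching games.

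The closest earlier results concern sparse random graphs. Karp and Sipser [1981] determined the asymptotic matching number of $G(n,c/n)$, and Aronson et al. [1998] refined their analysis. Bordenave et al. [2013] treated locally tree-like graphs in general. Diskin et al. [2025] proved that keeping each edge of any $d$-regular graph with probability $c/d$ gives a locally tree-like graph with the Karp–Sipser matching ratio, as $d\to\infty$. Nuti and Vondrák [2023] extended Karp–Sipser arguments to general graphs whose edge probabilities are small and sum to at most one at each vertex. In these settings the surviving graph has few short cycles, and a vanishing unweighted gap is easily deduced. We make no assumption on degrees, and short cycles may be abundant.

A second line of work, begun by Blum et al. [2015], seeks sparse sets of tests that nearly preserve the expected maximum matching; see Behnezhad et al. [2020], Azarmehr et al. [2024] and Derakhshan et al. [2026]. The latter papers construct special fractional matchings, whose fractional entries are small so that they can be rounded. Our question concerns an *optimal* fractional matching of the surviving graph, over which we have no such control. We know of no earlier bound for arbitrary graphs that tends to one with the success probability.

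Our proof borrows two general devices. One is switching, a standard way of comparing probabilities of random graphs. The other is a small random perturbation of the vertices, in the spirit of the ghost field in percolation [Aizenman and Barsky, 1987] and of pinning for random matrices [Coja-Oghlan et al., 2023].

### 2.2 The deterministic problem and its relaxation

Let $K$ be the maximum length of an exchange cycle. There are no chains in this paper, and $K=2$ except in Section 4.2. The pool is then a simple undirected graph $G=(V,E)$ whose vertices are patient-donor pairs and whose edges are the possible pairwise exchanges. Each edge has a weight $w_e\ge0$. Unit weights correspond to maximizing the number of transplants.

For $F\subseteq E$, let $\nu(F)$ be the maximum weight of a matching in $F$, and let

$$\nu^*(F)=\max\Big\{\sum_{e\in F}w_ex_e:\ x\ge0,\ \sum_{e\in F:\,v\in e}x_e\le1\ \ \forall v\in V\Big\}.\tag{1}$$

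For $K=2$, (1) is equivalent to the relaxation of the position-indexed formulation of Dickerson et al. [2016], which is the one used by Smeulders et al. [2019]. We need three classical facts (see Balinski [1965] and Lovász and Plummer [1986]):

- Problem (1) has an optimal solution with entries in $\{0,\frac12,1\}$.
- We have $\nu(F)\le\nu^*(F)\le\frac32\nu(F)$, and $\nu^*(F)=\nu(F)$ if $F$ is bipartite.
- The value $\nu^*(F)$ is the minimum of $\sum_v y_v$ over all *fractional covers*, that is, vectors $y\ge0$ with $y_u+y_v\ge w_{uv}$ for all $uv\in F$.

### 2.3 Stochasticity and the relaxed selection problem

Let $H\subseteq E$ be the random set of edges that would pass their tests. We say that $H$ has *edge probabilities at most* $p_e\in(0,1]$ if

$$(1-p_e)\,\mathbb P(H=F)\le p_e\,\mathbb P(H=F\setminus\{e\})\qquad\forall F\subseteq E,\ \forall e\in F.\tag{2}$$

In words, $e$ succeeds with probability at most $p_e$ whatever happens to the other edges.

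If the arcs of the directed compatibility graph succeed independently with probabilities $p_{i,j}$, then (2) holds with $p_{ij}=p_{i,j}p_{j,i}$. Condition (2) is also preserved under mixtures. It thus suffices that the edges be independent, with probabilities at most $p_e$, given hidden variables such as the health of the patients.

For $T\subseteq E$, put

$$f(T)=\mathbb E\,\nu(H\cap T),\qquad f^*(T)=\mathbb E\,\nu^*(H\cap T).$$

The *selection problem* maximizes $f(T)$ subject to $|T|\le B$, where we count the budget in edges. The *relaxed selection problem* maximizes $f^*(T)$ under the same constraint. Both use the complete set of scenarios; we do not consider the separate error caused by sampling scenarios.

The following example shows that an odd cycle may appear with constant probability, and cause a gap, although each individual odd cycle is unlikely.

**Example 1.** *Take a vertex $r$ and $m$ paths $r,a_i,u_i$ $(i=1,\dots,m)$, whose edges succeed with probability one. Add all edges $u_iu_j$, called* closing edges*, each succeeding independently with probability $p$. All weights are one. There are $2m+1$ vertices, so $\nu(H)=m$ in every scenario. If some $u_iu_j$ succeeds, we can give value $\frac12$ to the edges of the cycle $r,a_i,u_i,u_j,a_j$ and value $1$ to the remaining edges $a_ku_k$. Hence*

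$$\mathbb E\,\nu^*(H)=m+\tfrac12\Big(1-(1-p)^{\binom m2}\Big).$$

## 3 The integrality gap with edge probabilities

We state the main theorem in Section 3.1 and prove it in Section 3.2. Lower bounds follow in Section 3.3.

### 3.1 The upper bound

Let $r_e=(1-p_e)/p_e$ be the odds against edge $e$, and define

$$R=\min\Big\{\sum_{e\in C}r_e:\ C\text{ is an odd cycle of }G\Big\},$$

with $R=\infty$ if $G$ is bipartite. Set $\kappa=3$ if all weights are one, and $\kappa=12$ otherwise.

**Theorem 1.** *If $H$ satisfies (2) and $R>0$, then*

$$\mathbb E\,\nu^*(H)\le\Big(1+\sqrt{\kappa/R}\Big)\,\mathbb E\,\nu(H).$$

**Corollary 1.** *Under the same assumptions, let $\gamma=1+\sqrt{\kappa/R}$. For every budget, each optimal solution $T^\circ$ of the relaxed selection problem satisfies*

$$\gamma f(T^\circ)\ \ge\ \max_{|T|\le B}f^*(T)\ \ge\ \max_{|T|\le B}f(T).$$

*Moreover, for $p<1$:*

1. *if every odd cycle contains an edge with $p_e\le p$, then $\gamma\le1+\sqrt{\kappa p/(1-p)}$;*
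2. *if $p_e\le p$ for all edges and all weights are one, then $\gamma\le1+\sqrt{p/(1-p)}$.*

*Proof.* Summing (2) over the states of the edges outside $T^\circ$ shows that $H\cap T^\circ$ satisfies (2). Passing to a subgraph cannot decrease $R$. Theorem 1 therefore gives $f^*(T^\circ)\le\gamma f(T^\circ)$. In the two special cases, $R$ is at least $(1-p)/p$ and $3(1-p)/p$, respectively. □

The first hypothesis has a natural reading. Two pairs that are both blood-type incompatible can only exchange if their patient-donor types are A-B and B-A (see Roth et al. [2007] for this structure). Hence every odd cycle passes through a blood-type compatible pair, and it suffices that the exchanges of those pairs be unreliable.

### 3.2 Proof of Theorem 1

Doubling a half-integral matching gives each vertex a capacity of two. The idea is to lower this capacity to one at a small random set of *marked* vertices. Any odd cycle of an optimal solution can then be opened, by deleting one of its edges and marking both ends. Deleting an unreliable edge makes the outcome more probable. The operation can also be reversed, because the two marked vertices are the ends of a single path. So odd cycles must be rare compared with marked vertices. To handle weights, we run this argument while gradually raising a penalty on odd cycles.

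We may assume that $R<\infty$ and that $\bar w=\max_e w_e>0$. For $F\subseteq E$ and $b\in\{0,1,2\}^V$, an *$(F,b)$-packing* is a vector $z\in\mathbb Z_{\ge0}^F$ with $\sum_{e\ni v}z_e\le b_v$ for all $v$. We view $z$ as a multigraph. Its nontrivial components are doubled edges, paths and cycles. For a cycle $C$, let $\mu(C)=\min_{e\in C}w_e$. For $\tau\ge0$, define

$$\operatorname{val}_\tau(z)=\sum_e w_ez_e-\sum_{C\text{ odd cycle of }z}\min\{\tau,\mu(C)\},$$

and let $W_\tau(F,b)$ be the maximum of $\operatorname{val}_\tau$ over all $(F,b)$-packings. For each $(\tau,F,b)$, fix an optimal packing. Call its odd cycles with $\mu(C)>\tau$ *active*, and let $N_\tau(F,b)$ be their number.

For $S\subseteq V$, let $b^S$ equal one on $S$ and two elsewhere. Fix $h\in(0,1)$. Whenever we take probabilities, $S$ contains each vertex with probability $h$, independently of the other vertices and of $H$.

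**Lemma 1.** *For every $F$ and $b$:*

*(a)* $W_{\bar w}(F,b)\le2\nu(F)$;

*(b)* $\mathbb E_S\,W_0(F,b^S)\ge2(1-h)\,\nu^*(F)$;

*(c)* $W_0(F,b)-W_{\bar w}(F,b)=\int_0^{\bar w}N_\tau(F,b)\,d\tau$.

*Proof.* (a) Remove a lightest edge from each odd cycle of a packing $z$. What remains has weight $\operatorname{val}_{\bar w}(z)$, and it splits into two matchings.

(b) Double a half-integral optimal solution of (1). Give each vertex two slots, and assign the edge ends at that vertex to distinct slots. At each vertex of $S$, choose a slot uniformly at random and delete the edge occupying it, if any. The result is an $(F,b^S)$-packing. Each edge of the multigraph remains with probability $(1-h/2)^2\ge1-h$.

(c) The function $\tau\mapsto W_\tau(F,b)$ is the maximum of finitely many continuous piecewise linear functions $\operatorname{val}_\tau(z)$. Outside a finite set of values of $\tau$, these functions and their maximum are all differentiable. At such a value, the maximum has the same derivative as any function that attains it. This derivative is $-N_\tau(F,b)$. □

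Now fix $\tau\in(0,\bar w)$. We need two definitions.

- A pair of distinct vertices $u,v\in S$ is *linked* in $(F,S)$ if every $(F,b^S)$-packing in which $u$ and $v$ are not the two ends of one path component has value at most $W_\tau(F,b^S)-\tau$.
- A vertex $u\in V$ is *critical* in $(F,S)$ if lowering its capacity to zero decreases $W_\tau(F,b^S)$ by at least $\tau$.

An optimal packing must join every linked pair by a path component, so linked pairs are disjoint. Both members of a linked pair are critical, since a vertex of capacity zero is not the end of a path. Writing $\Lambda(F,S)$ for the number of linked pairs and $X(F,S)$ for the set of critical vertices, we have

$$\Lambda(F,S)\le\tfrac12\,|X(F,S)\cap S|.\tag{3}$$

**Lemma 2.** *Let $e=uv$ lie on an active cycle for $(F,b^S)$. Then $u,v\notin S$, and $\{u,v\}$ is linked in $(F',S')=(F\setminus\{e\},\,S\cup\{u,v\})$.*

*Proof.* Let $z$ be the fixed optimal packing, and write $W=W_\tau(F,b^S)$ and $W'=W_\tau(F',b^{S'})$. Both $u$ and $v$ have degree two in $z$, so they are not in $S$. Deleting $e$ from $z$ gives an $(F',b^{S'})$-packing and removes a penalty of exactly $\tau$. Hence

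$$W'\ge W-w_e+\tau.$$

Let $z'$ be an $(F',b^{S'})$-packing in which $u$ and $v$ are not the ends of one path. Both have degree at most one, so they lie in different components. Adding $e$ therefore gives an $(F,b^S)$-packing with the same odd cycles as $z'$. It follows that $\operatorname{val}_\tau(z')\le W-w_e\le W'-\tau$. □

For $t>0$, let $F_t=\{e\in F:w_e\ge t\}$, and let $m_F(t)$ be the maximum cardinality of a matching in $F_t$.

**Lemma 3.** *For all $F$ and $S$ we have $|X(F,S)|\le3\,m_F(\tau/2)$. Moreover,*

$$\int_0^{\bar w}3\,m_F(\tau/2)\,d\tau\le\kappa\,\nu(F).$$

*Proof.* Let $z$ be optimal and let $u$ be critical. Deleting the edges of $z$ at $u$ creates no odd cycle, so it lowers the value by at most $\sum_{e\ni u}w_ez_e$. This sum is thus at least $\tau$, and $u$ meets an edge of $z$ of weight at least $\tau/2$.

Ignoring multiplicities, the edges of $z$ of weight at least $\tau/2$ form disjoint paths and cycles that cover $X(F,S)$. A path or cycle on $k\ge2$ vertices has a matching of size $\lfloor k/2\rfloor\ge k/3$. This proves the first claim.

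For unit weights the integral equals $3\nu(F)$. In general, let $M$ be the greedy matching of $F$, built in order of nonincreasing weight. Then $M\cap F_t$ is a maximal matching of $F_t$, so $m_F(t)\le2|M\cap F_t|$. The integral is therefore at most

$$6\int_0^\infty m_F(t)\,dt\le12\int_0^\infty|M\cap F_t|\,dt=12\sum_{e\in M}w_e\le12\,\nu(F).\qquad\square$$

*Proof of Theorem 1.* Keep $\tau$ fixed, and consider all triples $(F,S,e)$ such that $e=uv$ lies on an active cycle for $(F,b^S)$. Map each triple to $(F',S',\{u,v\})$ as in Lemma 2. This map is injective: the pair $\{u,v\}$ determines $e$, and then $F=F'\cup\{e\}$ and $S=S'\setminus\{u,v\}$.

Let $\pi(F,S)$ be the probability of the outcome $(F,S)$. By (2),

$$r_e\,\pi(F,S)\le\Big(\frac{1-h}{h}\Big)^2\pi(F',S').$$

Sum this inequality over all triples. On the left, the odds along each active cycle add up to at least $R$. On the right, Lemma 2 shows that each $(F',S')$ occurs at most $\Lambda(F',S')$ times. Hence

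$$R\;\mathbb E\,N_\tau(H,b^S)\le\Big(\frac{1-h}{h}\Big)^2\,\mathbb E\,\Lambda(H,S).\tag{4}$$

Next, $W_\tau$ is nondecreasing in the capacities. So a vertex $u\in S$ that is critical in $(F,S)$ is also critical in $(F,S\setminus\{u\})$. Conditioning on $H$ and on the marks of the other vertices, we obtain

$$\mathbb P\big(u\in X(H,S)\cap S\big)\le h\;\mathbb P\big(u\in X(H,S)\big).$$

Together with (3), (4) and Lemma 3, this gives

$$\mathbb E\,N_\tau(H,b^S)\le\frac{(1-h)^2}{2hR}\;\mathbb E\big[3\,m_H(\tau/2)\big].$$

We integrate over $\tau$, and apply Lemma 1 and the second part of Lemma 3:

$$2(1-h)\,\mathbb E\,\nu^*(H)\ \le\ \mathbb E\,W_0(H,b^S)\ \le\ 2\,\mathbb E\,\nu(H)+\frac{\kappa(1-h)^2}{2hR}\,\mathbb E\,\nu(H).$$

With $s=h/(1-h)$, this reads

$$\mathbb E\,\nu^*(H)\le\Big(1+s+\frac{\kappa}{4sR}\Big)\mathbb E\,\nu(H).$$

Choosing $h$ so that $s=\sqrt{\kappa/(4R)}$ completes the proof. □

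### 3.3 Lower bounds

The square root cannot be improved, either in Theorem 1 or in the first case of Corollary 1.

**Theorem 2.** *Consider instances with unit weights and independent edges, in which every odd cycle contains an edge with success probability at most $p$.*

*(a) For every $p\in(0,1)$, some such instance has $\mathbb E\,\nu^*(H)\ge(1+\sqrt p/10)\,\mathbb E\,\nu(H)$.*

*(b) As $p\to0$, there are such instances and budgets for which every optimal solution $T^\circ$ of the relaxed selection problem satisfies*

$$f(T^\circ)\le\Big(1-\big(\tfrac1{32}-o(1)\big)\sqrt p\Big)\max_{|T|\le B}f(T).$$

*Proof.* (a) Take Example 1 with $m=\lceil2/\sqrt p\,\rceil\le3/\sqrt p$. The sure edges form a tree, so every cycle contains a closing edge. Since $p\binom m2\ge2-\sqrt p\ge1$, the ratio of the expectations is at least

$$1+\frac{1-\mathrm e^{-1}}{2m}\ge1+\frac{\sqrt p}{10}.$$

(b) Let $J=\lfloor1/(2p)\rfloor\le\binom m2$. Add $J$ isolated edges of probability $p/4$ to the same graph, and set $B=2m+J$. Selecting the tree and the isolated edges gives $f=m+pJ/4$. Selecting the tree and $J$ closing edges gives

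$$f^*=m+\tfrac12\big(1-(1-p)^J\big)\ge m+\tfrac12\big(pJ-\tfrac12p^2J^2\big)\ge m+\tfrac38pJ.$$

Suppose that $T^\circ$ contains $c$ closing edges and $d$ isolated edges. Then $f^*(T^\circ)\le m+pc/2+pd/4$, so optimality forces $c/2+d/4\ge3J/8$. As $c\le2m+J-d$, we get $d\le J/2+4m$. Consequently,

$$f(T^\circ)\le m+pd/4\le m+pJ/8+pm.$$

The claim follows from $pJ\to\frac12$, $pm\to0$ and $m\sqrt p\to2$. □

These instances contain sure edges. When all edges have the same probability $p$, one might expect a ratio of $1+O(p)$, the order of the probability that a given path closes into a cycle. This is false.

**Theorem 3.** *Let $G$ be the complete graph on $n=\lfloor\mathrm e/p\rfloor$ vertices, with unit weights and independent edges of probability $p$. Then, as $p\to0$,*

$$\frac1p\Big(\frac{\mathbb E\,\nu^*(H)}{\mathbb E\,\nu(H)}-1\Big)\longrightarrow\infty.$$

*Proof.* See Appendix A. □

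## 4 The integrality gap in other versions of the selection problem

We now change the failure model, and then the cycle length. The lower bounds in this section concern optimal values, and apply to the selection problem with a budget that permits every test.

### 4.1 Vertex probabilities

Smeulders et al. [2019] also consider a model in which vertices survive independently, and $H$ consists of the edges whose two ends survive. This is the model used in their experiments. Here failures reduce the gap but do not close it.

**Theorem 4.** *Let all weights be one, and let each vertex survive independently with probability at most $p\in(0,1]$. Then*

$$\mathbb E\,\nu^*(H)\le\frac{15}{12-2p^5}\;\mathbb E\,\nu(H).$$

*On the complete graph with $\lfloor2/p\rfloor$ vertices, each surviving with probability $p$, the ratio of the expectations tends to $4(1-\mathrm e^{-2})/(3+\mathrm e^{-4})>1.14$ as $p\to0$.*

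*Proof.* See Appendix B. □

The upper bound applies to every subgraph. As in Corollary 1, it is therefore also a guarantee for the selections produced by the relaxed problem.

### 4.2 Longer cycles

For $K\ge3$ we return to directed graphs. The recourse packs vertex-disjoint cycles of length at most $K$ so as to maximize their total length. In the relaxation, cycles receive nonnegative values whose sum at each vertex is at most one. Every such fractional packing gives a solution of the relaxed position-indexed formulation with the same value.

**Theorem 5.** *Let $K\ge3$, $p\in(0,1)$ and $\varepsilon>0$. There is a directed graph with independent arcs in which every cycle succeeds with probability at most $p^2$, and the expected fractional optimum is at least $\frac32-\varepsilon$ times the expected integer optimum. For $K\ge4$, all arcs can be given probability $p$.*

*Proof.* Take three *hubs* $1,2,3$. For each $i<j$, add the following connections, using new interior vertices for every path.

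- From $j$ to $i$, add $n$ paths with $\lceil K/2\rceil$ arcs, each arc having probability $p$.
- From $i$ to $j$, if $K\ge4$, add $n$ paths with $\lfloor K/2\rfloor$ arcs of probability $p$. If $K=3$, add instead a single arc of probability one.

Every cycle visits at least two hubs and uses a path of the first kind, so it succeeds with probability at most $p^2$. A cycle through all three hubs has at least $2\lfloor K/2\rfloor+\lceil K/2\rceil>K$ arcs. Thus each permitted cycle has exactly two hubs and $K$ arcs. Any two of them intersect, and the integer optimum is at most $K$.

As $n\to\infty$, each of the six connections has a surviving path with probability tending to one. In that event, choose one surviving cycle for each pair of hubs and give it value $\frac12$. This fractional packing has value $3K/2$. □

## 5 Conclusions

For pairwise exchanges with edge failures, fractional recourse becomes accurate precisely because tests fail. One unreliable edge on each odd cycle is enough, and the worst-case loss under this hypothesis is of order $\sqrt p$, whatever the size, degrees and weights of the pool. No vanishing bound holds for vertex failures or for longer cycles. The very close agreement observed by Smeulders et al. [2019] under vertex failures is therefore not guaranteed by that model, and must depend on the instances.

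Our constants are informative only for fairly small probabilities: the second bound of Corollary 1 improves on $3/2$ when $p<1/5$. Three questions remain open.

- When *all* edges have probability $p$, the worst-case relative gap lies between $\omega(p)$ and $O(\sqrt p)$. We have not determined its order.
- With vertex failures and unit weights, the worst-case ratio for small $p$ lies between $1.14$ and $5/4+o(1)$. Are complete graphs extremal?
- For $K=3$, Theorem 5 uses three sure arcs. We have not decided whether the gap persists when every arc is unreliable.

## References

Michael Aizenman and David J. Barsky. Sharpness of the phase transition in percolation models. *Communications in Mathematical Physics*, 108:489–526, 1987.

Jonathan Aronson, Alan Frieze, and Boris G. Pittel. Maximum matchings in sparse random graphs: Karp–Sipser revisited. *Random Structures & Algorithms*, 12(2):111–177, 1998.

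Amir Azarmehr, Soheil Behnezhad, Alma Ghafari, and Ronitt Rubinfeld. Stochastic matching via in-n-out local computation algorithms. arXiv:2411.08805, 2024.

Michel L. Balinski. Integer programming: Methods, uses, computation. *Management Science*, 12(3):253–313, 1965.

Soheil Behnezhad, Mahsa Derakhshan, and MohammadTaghi Hajiaghayi. Stochastic matching with few queries: $(1-\varepsilon)$ approximation. arXiv:2002.11880, 2020.

Avrim Blum, John P. Dickerson, Nika Haghtalab, Ariel D. Procaccia, Tuomas Sandholm, and Ankit Sharma. Ignorance is almost bliss: Near-optimal stochastic matching with few queries. In *Proceedings of the ACM Conference on Economics and Computation*, pages 325–342, 2015.

Charles Bordenave, Marc Lelarge, and Justin Salez. Matchings on infinite graphs. *Probability Theory and Related Fields*, 157:183–208, 2013.

Amin Coja-Oghlan, Alperen A. Ergür, Pu Gao, Samuel Hetterich, and Maurice Rolvien. The rank of sparse random matrices. *Random Structures & Algorithms*, 62(1):68–130, 2023.

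Mahsa Derakhshan, Andisheh Ghasemi, and Tao Yu. Settling the query complexity of weighted stochastic matching. arXiv:2612.26918, 2026.

John P. Dickerson, David F. Manlove, Benjamin Plaut, Tuomas Sandholm, and James Trimble. Position-indexed formulations for kidney exchange. In *Proceedings of the ACM Conference on Economics and Computation*, pages 25–42, 2016.

Sahar Diskin, Mihyun Kang, and Lyuben Lichev. Universality of the matching number in percolated regular graphs. arXiv:2503.11242, 2025.

Jack Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.

Richard M. Karp and Michael Sipser. Maximum matchings in sparse random graphs. In *Proceedings of the 22nd Annual Symposium on Foundations of Computer Science*, pages 364–375, 1981.

László Lovász and Michael D. Plummer. *Matching Theory*. North-Holland, 1986.

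Pranav Nuti and Jan Vondrák. Towards an optimal contention resolution scheme for matchings. In *Integer Programming and Combinatorial Optimization*, 2023.

Alvin E. Roth, Tayfun Sönmez, and M. Utku Ünver. Efficient kidney exchange: Coincidence of wants in markets with compatibility-based preferences. *American Economic Review*, 97(3):828–851, 2007.

Bart Smeulders, Valentin Bartier, Yves Crama, and Frits C. R. Spieksma. Recourse in kidney exchange programs. Preprint, August 2019. Published in *INFORMS Journal on Computing*, 34(2):1191–1206, 2022.

Vijay V. Vazirani. The general graph matching game: Approximate core. *Games and Economic Behavior*, 132:478–486, 2022.

## Appendix A: Identical edge probabilities

*Proof of Theorem 3.* Since $\nu(H)\le n/2\le\mathrm e/(2p)$, it suffices to show that $\mathbb E[\nu^*(H)-\nu(H)]\to\infty$.

We use the leaf rule of Karp and Sipser [1981]: delete a vertex of degree one together with its neighbor. This lowers both $\nu$ and $\nu^*$ by exactly one. Indeed, all deleted edges meet the neighbor, and the pendant edge can be added to any solution on the remaining graph. Thus $\nu^*-\nu$ is unchanged.

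In a rooted tree, say that no vertex is *$0$-free*, and that a vertex is *$(t+1)$-free* if each of its children has a $t$-free child. All children of a $t$-free vertex can be deleted by applying the leaf rule to its descendants within depth $2t$. This follows by induction: for each child, first turn one of its $(t-1)$-free children into a leaf, and then delete both.

Fix $t$ and $M$. Call an odd cycle $C$ of $H$, of length at most $M$, *good* if

- $C$ is the only cycle in the subgraph induced by the vertices within distance $4t+M$ of $C$, and
- every vertex of $C$ is $t$-free in the tree hanging from it.

Distinct good cycles are at distance more than $4t$. The leaf rule can therefore turn all of them into connected components. The quantity $\nu^*-\nu$ is nonnegative and additive over components, and equals $\frac12$ on an odd cycle. So $\nu^*(H)-\nu(H)$ is at least half the number of good cycles.

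As $np\to\mathrm e$, the expected number of cycles of length $\ell$ tends to $\mathrm e^\ell/(2\ell)$. Given that a particular cycle is present, its neighborhood of any fixed radius converges in distribution to that of a cycle with independent Poisson$(\mathrm e)$ Galton–Watson trees attached. The probability $a_t$ that the root of such a tree is $t$-free satisfies

$$a_0=0,\qquad a_{t+1}=\exp\big(-\mathrm e\,\exp(-\mathrm e\,a_t)\big).$$

With $s_t=\mathrm e\,a_t$, we obtain

$$\liminf_{p\to0}\ \mathbb E[\nu^*(H)-\nu(H)]\ \ge\sum_{3\le\ell\le M,\ \ell\text{ odd}}\frac{s_t^{\,\ell}}{4\ell}.\tag{5}$$

We have $s_{t+1}=\varphi(\varphi(s_t))$, where $\varphi(s)=\mathrm e^{1-s}$. The map $\varphi\circ\varphi$ is increasing and fixes $1$. Its derivative $\varphi(s)\,\mathrm e^{1-\varphi(s)}$ is less than one for $s\ne1$, so it has no other fixed point. Hence $s_t\uparrow1$. Letting first $t$ and then $M$ tend to infinity makes the right-hand side of (5) diverge. □

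## Appendix B: Vertex probabilities

We use the Gallai–Edmonds theorem in the following form [Lovász and Plummer, 1986]. In a graph $Q$, let $D$ be the set of vertices missed by some maximum-cardinality matching. Let $A$ be the set of their neighbors outside $D$, and let $U$ be the set of remaining vertices. Then the components $D_i$ of $Q[D]$ have odd order, and

$$\nu(Q)=|A|+\tfrac12|U|+\tfrac12\sum_i(|D_i|-1).\tag{6}$$

**Lemma 4.** *Every graph $Q$ with unit weights satisfies*

$$\sum_v\big(\nu^*(Q)-\nu^*(Q-v)\big)\ge\nu^*(Q),\qquad\sum_v\big(\nu(Q)-\nu(Q-v)\big)\le6\nu(Q)-4\nu^*(Q).$$

*Proof.* An optimal fractional cover $y$ of $Q$ restricts to a fractional cover of $Q-v$. Hence $\nu^*(Q)-\nu^*(Q-v)\ge y_v$, and the first inequality follows.

The second sum equals $|A|+|U|$. Let $k$ be the number of components $D_i$ with at least three vertices. By (6), $|A|+|U|\le2\nu(Q)-2k$. Now assign $1$ to $A$, $0$ to the single-vertex components of $Q[D]$, and $\frac12$ to all other vertices. This is a fractional cover, and by (6) its value is $\nu(Q)+k/2$. Therefore $k\ge2(\nu^*(Q)-\nu(Q))$, which gives the second inequality. □

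*Proof of Theorem 4.* A vertex with probability $p_v\le p$ can be sampled in two independent stages, with probabilities $p_v/p$ and $p$. By conditioning on the first stage, we may assume that all probabilities equal $p$. We may also assume that $G$ has an edge.

For $x\in(0,1]$, let $Q_x$ be the subgraph induced by keeping each vertex independently with probability $x$. Put $g(x)=\mathbb E\,\nu(Q_x)$ and $g^*(x)=\mathbb E\,\nu^*(Q_x)$. Expectations are multilinear in the vertex probabilities, so

$$x\,g'(x)=\mathbb E\sum_{v\in V(Q_x)}\big(\nu(Q_x)-\nu(Q_x-v)\big),$$

and likewise for $g^*$ (this is the Margulis–Russo formula). Lemma 4 yields $xg'\le6g-4g^*$ and $x(g^*)'\ge g^*$. The ratio $\rho=g/g^*$ therefore satisfies

$$x\rho'=\frac{xg'}{g^*}-\rho\,\frac{x(g^*)'}{g^*}\le5\rho-4.$$

It follows that $(\rho(x)-\frac45)/x^5$ is nonincreasing. Since $\rho(1)\ge\frac23$, we conclude that

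$$\rho(p)\ge\tfrac45-\tfrac2{15}p^5=\frac{12-2p^5}{15},$$

which is the upper bound.

On the complete graph, the number $Y$ of surviving vertices converges in distribution to a Poisson variable of mean $2$, and $\mathbb EY\to2$. We have $\nu=\lfloor Y/2\rfloor$. Also $\nu^*=Y/2$, except that $\nu^*=0$ when $Y=1$. Thus

$$\mathbb E\,\nu=\tfrac12\big(\mathbb EY-\mathbb P(Y\text{ odd})\big)\to\frac{3+\mathrm e^{-4}}4,\qquad\mathbb E\,\nu^*=\tfrac12\big(\mathbb EY-\mathbb P(Y=1)\big)\to1-\mathrm e^{-2}.$$

The quotient of these limits is the stated constant. □
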